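\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm (\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ball}{\mathbb B}
\newcommand{\M}{\mathfrak M}
\newcommand{\bj}{\mathbf j}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{\Large\bfseries Converse Locating Theorems for Differential Inclusions\\ Governed by Maximally Monotone Operators}
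\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower semicontinuous Lyapunov pairs and the lower semicontinuous invariance principle give outer estimates of the $\omega$-limit sets of $\dot x\in f(x)-A(x)$, where $f$ is Lipschitz and $A$ is maximally monotone. We ask whether these estimates can always be made exact, with no stability assumption. For the invariance principle they can: on every compact invariant set there is a single Lyapunov function for which the principle returns exactly the $\omega$-limit set of every solution. For Lyapunov pairs the answer depends on the dimension. In the plane, every attractive compact invariant set with countably many components has a strict Lyapunov pair, and countability cannot be dropped. In every dimension $n\geq 3$, there is a smooth vector field all of whose solutions converge to the origin and which has no strict Lyapunov pair.
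\end{abstract}

\section{Introduction}

Dao, Saoud, and Th\'era \cite{DST} use lower semicontinuous functions to locate the $\omega$-limit sets of
\begin{equation}\label{eq:DI}
\dot x(t)\in f(x(t))-A(x(t))\ \text{ a.e. } t\geq 0,\qquad x(0)=x_0\in\cl(\dom A),
\end{equation}
where $A:\R^n\rightrightarrows\R^n$ is maximally monotone and $f$ is Lipschitz on $\cl(\dom A)$. They work with two tools, Lyapunov pairs and an extension of LaSalle's invariance principle. Each produces a set that contains $\omega(x_0)$. We study the converse question: \emph{can the functions always be chosen so that these estimates lose nothing?}

\subsection{Some background on converse theorems}

Sufficient conditions for locating $\omega$-limit sets are given in \cite{AE,DKV,DST,Karafyllis}. The invariance principle with lower semicontinuous functions goes back, for differential equations, to Chellaboina, Leonessa, and Haddad \cite{CLH}. Infinitesimal criteria for Lyapunov pairs can be found in \cite{AHT,Bothe,KS}. In all these results the functions are given in advance.

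Existence results come mainly from two theories. The classical converse Lyapunov theorems \cite{Massera,CLS,TP} start from asymptotic stability or from a uniform decay estimate. Conley's theory \cite{Conley} needs no such assumption and provides a continuous function that decreases strictly off the chain recurrent set. Its refinements replace this set by the strong chain recurrent set \cite{FP,BFW} or by Auslander's generalized recurrent set \cite{Auslander}; see the survey \cite{BSW}.

Continuous functions can go no further, since every continuous Lyapunov function is constant along the orbits in Auslander's set. That set may be much larger than the union of the $\omega$-limit sets. For $\dot\theta=1-\cos\theta$ it is the whole circle, although every solution converges to the same point. A similar loss is discussed in \cite{Karafyllis}. Semicontinuous functions remove the obstruction in this example. To our knowledge, it has not been asked whether they always do.

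\subsection{Motivation and results}

Let $S$ be a compact invariant set and let $V:S\to\R$ be lower semicontinuous and nonincreasing along solutions. Put
\begin{equation}\label{eq:K}
K_\alpha:=\bigcap_{\beta>\alpha}\cl\{x\in S:\ \alpha\leq V(x)\leq\beta\},
\end{equation}
and let $\M_\alpha$ be the largest invariant subset of $K_\alpha$. The invariance principle \cite[Theorem~4.1]{DST} gives
\begin{equation}\label{eq:direct}
\omega(x_0)\subseteq\M_{\alpha(x_0)},\qquad\text{where }\ \alpha(x_0):=\lim_{t\to+\infty}V(x(t;x_0)).
\end{equation}
In particular, every solution in $S$ approaches $\bigcup_\alpha\M_\alpha$.

We prove that one function $V$ makes both conclusions exact (Theorem~\ref{thm:exact}). Equality holds in \eqref{eq:direct} for all $x_0\in S$ at once, and $\bigcup_\alpha\M_\alpha$ has the same closure as $\bigcup_{x_0\in S}\omega(x_0)$. Moreover, $V$ decreases strictly from every point $x_0\notin\omega(x_0)$, so the generalized recurrent set is replaced by the set of recurrent points. The result depends on a detail of \eqref{eq:K}: the level $\alpha$ is approached only from above. With two-sided strips it is false (Proposition~\ref{prop:twosided}).

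For Lyapunov pairs, the question is whether a set $M$ that attracts every solution admits lower semicontinuous functions $V,W$ with $\dot V\leq-W$ and $W>0$ off $M$. When $M$ is a point, we show that this is always so if and only if $n\leq2$ (Corollary~\ref{cor:threshold}). In the plane, the positive answer extends to compact sets with countably many components and fails for general compact sets. None of our results requires $\dom A$ to have interior points or $A$ to be locally bounded.

\subsection{Content of the paper}

Section~\ref{sec:pre} collects definitions and standard facts. Section~\ref{sec:pairs} treats Lyapunov pairs. Section~\ref{sec:inv} proves the converse of the invariance principle and examines its limits.

\section{Preliminaries from variational analysis and monotone operator theory}\label{sec:pre}

We write $\ball(x;r)$ for the open Euclidean ball, $d(x,M)$ for the distance to a set, and $\N=\{0,1,\dots\}$. The proximal and Fr\'echet subdifferentials are denoted by $\partial_P$ and $\partial_F$, so that $\partial_PV\subseteq\partial_FV$. Countable means finite or countably infinite.

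\subsection{Maximally monotone operators}

We use the following facts; see \cite{Brezis} and \cite[Section~2]{DST}. The operator $I+A$ is onto. For every $x_0\in\cl(\dom A)$, problem \eqref{eq:DI} has a unique solution $x(\cdot;x_0)$, continuous on $[0,+\infty)$ and locally absolutely continuous on $(0,+\infty)$. If $x_0\in\dom A$, its right derivative at $0$ exists and belongs to $f(x_0)-A(x_0)$. If $\kappa$ is a Lipschitz constant of $f$, then
\begin{equation}\label{eq:flow}
x(s;x(t;x_0))=x(s+t;x_0),\qquad \|x(t;x_0)-x(t;y_0)\|\leq e^{\kappa t}\|x_0-y_0\|.
\end{equation}

A subset of $\cl(\dom A)$ is \emph{invariant} if the solutions starting in it stay in it for $t\geq0$. By \eqref{eq:flow}, the closure of an invariant set is invariant. The set $\omega(x_0)$ consists of the cluster points of $x(t;x_0)$ as $t\to+\infty$. For a bounded solution it is nonempty, compact, connected, and invariant.

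\subsection{Lyapunov pairs}

\textbf{Blanket assumptions.} From now on, $S\subseteq\cl(\dom A)$ is a nonempty closed invariant set, and $M$ denotes a nonempty compact invariant subset of $S$.

\begin{definition}
The set $M$ is \emph{attractive in $S$} if $d(x(t;x_0),M)\to0$ for every $x_0\in S$. Neither stability nor uniformity in $x_0$ is required.
\end{definition}

\begin{definition}
Two lower semicontinuous functions $V,W:S\to[0,+\infty)$ form a \emph{Lyapunov pair on $S$} if
\begin{equation}\label{eq:pair}
\forall x_0\in S,\ \forall t\geq0,\qquad V(x(t;x_0))+\int_0^tW(x(s;x_0))\,ds\leq V(x_0).
\end{equation}
The pair is \emph{strict for $M$} if $W$ vanishes exactly on $M$. We call $V$ a \emph{Lyapunov function} if $(V,0)$ is a Lyapunov pair.
\end{definition}

We extend $V$ and $W$ by $+\infty$ off $S$. The next proposition relates \eqref{eq:pair} to the condition used in \cite{DST}, namely
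\begin{equation}\label{eq:sub}
\sup_{\zeta\in\partial_\bullet V(x)}\ \inf_{v\in A(x)}\langle\zeta,f(x)-v\rangle\leq-W(x),\qquad\partial_\bullet\in\{\partial_P,\partial_F\}.
\end{equation}

\begin{proposition}\label{prop:basic}
Let $V,W:S\to[0,+\infty)$ be lower semicontinuous.
\begin{enumerate}
\item If \eqref{eq:pair} holds, then \eqref{eq:sub} holds on $S\cap\dom A$.
\item If $A\equiv0$ and \eqref{eq:sub} holds on $S$, then \eqref{eq:pair} holds.
\item If $S$ is compact and $(V,W)$ is a strict Lyapunov pair for $M$, then $M$ is attractive in $S$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $y\in S\cap\dom A$ and $\zeta\in\partial_FV(y)$, we have $\langle\zeta,x(t;y)-y\rangle+o(t)\leq-\int_0^tW(x(s;y))\,ds$. Divide by $t$, let $t\downarrow0$, and use the lower semicontinuity of $W$.

(ii) A proper lower semicontinuous function $\varphi$ is nonincreasing along the solutions of a Lipschitz field $F$ if $\langle\zeta,F(x)\rangle\leq0$ whenever $\zeta\in\partial_P\varphi(x)$ \cite[Section~4.6]{CLSW}. Apply this to $\varphi(x,r)=V(x)+r$ and $F(x,r)=(f(x),W_m(x))$, where $W_m(x)=\inf_{y\in S}\{W(y)+m\|x-y\|\}$. Then let $m\to+\infty$ and use monotone convergence.

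(iii) If $x(t_i;x_0)\to z$ with $t_i\to+\infty$, then Fatou's lemma and \eqref{eq:pair} give
\[
\int_0^1W(x(s;z))\,ds\leq\liminf_{i}\int_{t_i}^{t_i+1}W(x(s;x_0))\,ds=0.
\]
By lower semicontinuity, $W(z)=0$.
\end{proof}

Our counterexamples use a standard change of time.

\begin{lemma}\label{lem:slow}
Let $X$ be a $C^\infty$ vector field on an open set $\Omega\subseteq\R^n$. There is a $C^\infty$ function $\lambda:\Omega\to(0,1]$ such that $f:=\lambda X$, extended by $0$, is $C^\infty$ and Lipschitz on $\R^n$. For $x_0\in\Omega$, the solution of $\dot x=f(x)$ is a reparametrization of the whole maximal integral curve $\xi:[0,s^*)\to\Omega$ of $X$ from $x_0$. For every Borel function $W\geq0$,
\begin{equation}\label{eq:slow}
\int_0^{+\infty}W(x(t;x_0))\,dt\geq\int_0^{s^*}W(\xi(s))\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Take a locally finite smooth partition of unity $(\chi_j)_{j\geq1}$ on $\Omega$ with compact supports. Put $\lambda=\sum_j\varepsilon_j\chi_j$, where $0<\varepsilon_j\leq1$ and $\varepsilon_j\|\chi_jX\|_{C^j}\leq2^{-j}$. Then $f$ has the stated regularity. By uniqueness the solution stays in $\Omega$, and $x(t;x_0)=\xi(s(t))$ with $\dot s=\lambda(\xi(s))$. Since $\lambda$ has a positive minimum on each compact subset of $\Omega$, we have $s(t)\to s^*$. Finally, $\lambda\leq1$ gives \eqref{eq:slow}.
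\end{proof}

\section{Exact location via Lyapunov pairs}\label{sec:pairs}

We begin with the converse of Proposition~\ref{prop:basic}(iii) in the plane.

\begin{theorem}\label{thm:plane}
Let $n=2$. Suppose that $M$ is attractive in $S$ and has countably many connected components. Then there is a Lyapunov pair $(V,W)$ on $S$ such that $W$ is Lipschitz and both functions vanish exactly on $M$.
\end{theorem}

\begin{remark}
As in \cite{Massera}, $V$ will be the integral of $W$ along solutions. The difficulty is to find one $W$ that is integrable along uncountably many solutions, for which no common decay rate is assumed. We compare every solution with a member of a fixed countable family. Step~2 below is Bendixson's classical argument, adapted to forward uniqueness as in \cite{Filippov}. Its transversals come from the resolvent of $A$, so they are available on the boundary of $\dom A$ as well.
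\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We may assume that $S\neq M$.

\emph{Step 1: transversals.} Fix $y\in S\setminus M$ and choose $z$ such that $a:=y+f(y)-z\in A(z)$. Since $M$ is attractive, $y$ is not an equilibrium, and so $z\neq y$. By monotonicity, every solution satisfies
\[
\frac{d}{dt}\,\frac12\|x(t)-z\|^2\leq\psi(x(t))\ \text{ a.e.},\qquad\psi(w):=\langle f(w)-a,w-z\rangle.
\]
The function $\psi$ is continuous and $\psi(y)=-\|y-z\|^2<0$. Choose $0<r<\frac12\min\{d(y,M),\|y-z\|\}$ such that $\psi<0$ on $S\cap\ball(y;2r)$. Next choose $s\in(0,1]$ with $x([0,s];y)\subseteq\ball(y;r)$, and $\rho$ with $\|x(s;y)-z\|<\rho<\|y-z\|$. The set
\[
\Sigma:=\{w:\ \|w-y\|\leq r,\ \|w-z\|=\rho\}
\]
is a compact circular arc. By construction and \eqref{eq:flow}, there is an open ball $U\subseteq\ball(y;r)$ centered at $y$ such that:
\begin{itemize}
\item[(a)] if a solution in $S$ lies on $\Sigma$ at time $t_0$, then $\|x(t)-z\|$ is strictly decreasing near $t_0$;
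\item[(b)] every solution starting in $S\cap U$ meets $\Sigma$ at some time in $[0,1]$.
\end{itemize}

Cover each compact set $\{y\in S:\ 2^l\leq d(y,M)\leq2^{l+1}\}$, $l\in\mathbb Z$, by finitely many such balls. This gives a countable family $(U_k,\Sigma_k)$, indexed by positive integers. All these sets miss $M$, the $U_k$ cover $S\setminus M$, and every compact set disjoint from $M$ meets only finitely many $\Sigma_k$.

For $y\in S$, the set of times at which $x(t;y)\in\Sigma_k$ is closed, discrete by (a), and bounded by attractivity. Let $N_k(y)<+\infty$ be its cardinality. By (b), the Lebesgue measure of the time spent in $U_k$ satisfies
\begin{equation}\label{eq:sojourn}
\big|\{t\geq0:\ x(t;y)\in U_k\}\big|\leq N_k(y).
\end{equation}

\emph{Step 2: separating curves.} Let $\Sigma$ be one of the arcs, with center $z$ and radius $\rho$. Let $y\in S\setminus\Sigma$, and let $t_1<\dots<t_m$ be the times at which $x(\cdot):=x(\cdot;y)$ meets $\Sigma$. For $1\leq i<m$, let $I_i$ be the open subarc of $\Sigma$ between $x(t_i)$ and $x(t_{i+1})$, and put $\Gamma_i:=x([t_i,t_{i+1}])\cup I_i$. We claim that the $I_i$ are pairwise disjoint, and that each $\Gamma_i$ is a Jordan curve that misses $M$ and separates $y$ from $\omega(y)$.

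Since $M$ is invariant and $x(t_m)\notin M$, the set $x([0,t_m])$ misses $M$. A point visited twice is periodic and therefore lies in $M$. Thus $\Gamma_i$ is a Jordan curve missing $M$, and at times outside $[t_i,t_{i+1}]$ the solution can meet $\Gamma_i$ only in $I_i$.

For $w\in\cl I_i$ and small $\varepsilon>0$, let $D^+(w)$ and $D^-(w)$ be the parts of $\ball(w;\varepsilon)$ where $\|\cdot-z\|<\rho$ and $\|\cdot-z\|>\rho$, respectively. Both are connected. If $w\in I_i$ and $\varepsilon$ is small, their union is $\ball(w;\varepsilon)\setminus\Gamma_i$. By the Jordan curve theorem they lie in different components $G^+$ and $G^-$ of $\R^2\setminus\Gamma_i$. This labeling is locally constant in $w$, hence constant on $I_i$.

By (a), the solution arrives at $x(t_{i+1})$ from outside the circle. So, for small $\varepsilon$, the set $D^+(x(t_{i+1}))$ misses $\Gamma_i$. It meets $D^+(w)$ for nearby $w\in I_i$, and hence lies in $G^+$. Therefore $x(t)\in G^+$ just after $t_{i+1}$. In the same way, $x(t)\in G^-$ just before $t_i$.

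By (a) again, any meeting with $I_i$ is a passage from $G^-$ to $G^+$. There can thus be no first meeting after $t_{i+1}$ and no last meeting before $t_i$. It follows that
\[
x(t)\in G^-\ \text{ for } t<t_i,\qquad x(t)\in G^+\ \text{ for } t>t_{i+1}.
\]
Hence $y\in G^-$ and $\omega(y)\subseteq M\cap\cl G^+\subseteq G^+$. Moreover, no $x(t_l)$ lies in $I_i$. So the $I_i$ are distinct components of $\Sigma\setminus\{x(t_1),\dots,x(t_m)\}$, which proves the claim.

\emph{Step 3: comparison with countably many solutions.} Each $\omega(y)$, $y\in S$, is connected and so lies in one component of $M$. For each component $M'$, choose a countable dense subset of $\{y\in S:\ \omega(y)\subseteq M'\}$. List all the chosen points as $p_1,p_2,\dots$. We claim that for every $y\in S$ there is $j$ such that
\begin{equation}\label{eq:compare}
N_k(y)\leq2N_k(p_j)+1\quad\text{for all but finitely many }k.
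\end{equation}

This is clear if $y\in M$. Otherwise, let $M'$ be the component containing $\omega(y)$, and let $\Delta$ be a closed disc centered at $y$ and disjoint from $M$. Pick $p_j\in\Delta$ with $\omega(p_j)\subseteq M'$. Let $T$ be the last time at which $x(t;y)\in\Delta$. The compact set $\Delta\cup x([0,T];y)$ misses $M$, so it misses all but finitely many $\Sigma_k$.

Take a $\Sigma_k$ that it misses and apply Step~2, with $m=N_k(y)$, which we may assume to be at least $2$. Since $t_1>T$, each $\Gamma_i$ misses the connected sets $\Delta$ and $M'$, and therefore separates $p_j$ from $M'$. So the solution from $p_j$ meets $\Gamma_i$. If it meets $x([t_i,t_{i+1}];y)$, forward uniqueness carries it to $x(t_{i+1};y)$. In all cases it meets $\cl I_i$. A point of $\Sigma_k$ belongs to at most two of the sets $\cl I_i$, so $m-1\leq2N_k(p_j)$. This proves \eqref{eq:compare}.

\emph{Step 4: the pair.} Put $c_k:=2^{-k}\big(1+2\max_{j\leq k}N_k(p_j)\big)^{-1}$ and
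\[
W(y):=\sum_kc_k\min\{1,d(y,\R^2\setminus U_k)\},\qquad V(y):=\int_0^{+\infty}W(x(t;y))\,dt.
\]
Then $W$ is Lipschitz, and on $S$ both functions vanish exactly on $M$. By \eqref{eq:sojourn}, $V(y)\leq\sum_kc_kN_k(y)$. By \eqref{eq:compare}, $c_kN_k(y)\leq2^{-k}$ for all but finitely many $k$, so $V$ is finite. It is lower semicontinuous by Fatou's lemma, and \eqref{eq:pair} holds with equality.
\end{proof}

In higher dimensions the conclusion fails, even for one equilibrium of a smooth differential equation.

\begin{theorem}\label{thm:space}
Let $n\geq3$ and $A\equiv0$. There is a Lipschitz $C^\infty$ field $f$ on $\R^n$ such that:
\begin{enumerate}
\item every solution converges to $0$, and the closed unit ball is invariant;
\item for every lower semicontinuous $W:\R^n\to[0,+\infty]$ that is positive off the origin,
\[
\int_0^{+\infty}W(x(t;x_0))\,dt=+\infty\quad\text{for all $x_0$ in a dense $G_\delta$ subset of $\R^n$.}
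\]
\end{enumerate}
In particular, $\{0\}$ has no strict Lyapunov pair on any closed invariant set with nonempty interior.
\end{theorem}

\begin{proof}
We place one-sided attracting periodic orbits, like those of Wilson's plugs \cite{Wilson}, on a cylinder. We then cut each of them with a ray and send all the rays to the origin.

\emph{Step 1: a flow on a cylinder.} Let $\mathcal C:=\mathbb S^{n-1}\times\R$, with points $(u,h)$. Let $R_s=e^{sJ}$ be the rotation by the angle $s$ in the first two coordinates. Choose a dense sequence $(u_k)_{k\geq1}$ in $\mathbb S^{n-1}$ with $Ju_k\neq0$, and put
\[
\gamma_k:=\{R_su_k:\ s\in\R\},\qquad C_k:=\gamma_k\times\{k\},\qquad Z:=\bigcup_{k\geq1}\{u_k\}\times[k-\tfrac12,+\infty).
\]
The sets $\bigcup_kC_k$ and $Z$ are locally finite unions of closed sets. Hence there are $C^\infty$ functions $g,\chi:\mathcal C\to[0,1]$ with zero sets $\bigcup_kC_k$ and $Z$, respectively. Let $\Phi_s$ be the flow of the complete field
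\[
Y(u,h):=(Ju,\,g(u,h)).
\]
Each $C_k$ is a periodic orbit, and it meets $Z$ in finitely many points.

Along an orbit starting at $(u,h_0)$, the height $h$ is nondecreasing. Suppose that it has a finite limit $h^*$. The $\omega$-limit set is then $\{R_su:\ s\in\R\}\times\{h^*\}$. This set is invariant, so $g$ vanishes on it. Thus $h^*=k$ and $u\in\gamma_k$ for some $k$, and the orbit eventually meets $\{u_k\}\times[k-\frac12,k]$. We have shown that
\begin{equation}\label{eq:dichotomy}
\text{every forward orbit of $Y$ meets $Z$ or satisfies $h\to+\infty$.}
\end{equation}

\emph{Step 2: passage to $\R^n$.} The open set $\mathcal O:=\mathcal C\setminus Z$ has the form $\{(u,h):\ h<\eta(u)\}$, with $\eta(u)\in[\frac12,+\infty]$. Define on it the smooth maps
\[
H(u,h):=\int_0^h\frac{d\sigma}{\chi(u,\sigma)},\qquad\Theta(u,h):=e^{-H(u,h)}u.
\]
We have $\partial_hH\geq1$. If $\eta(u)$ is finite, the smooth function $\chi(u,\cdot)$ vanishes at $\eta(u)$, so the integral diverges there. Hence $H(u,\cdot)$ maps $(-\infty,\eta(u))$ onto $\R$ for every $u$, and $\Theta$ is a diffeomorphism of $\mathcal O$ onto $\R^n\setminus\{0\}$.

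Clearly $\Theta(u,h)\to0$ as $h\to+\infty$. The same holds if $(u,h)\to(\bar u,\bar h)\in Z$. Indeed, for any $h'<\eta(\bar u)\leq\bar h$, we eventually have $H(u,h)\geq H(u,h')$. The right-hand side tends to $H(\bar u,h')$, which can be made arbitrarily large. By \eqref{eq:dichotomy}, every maximal forward integral curve of $X:=\Theta_*Y$ therefore tends to $0$.

Let $f$ be the field given by Lemma~\ref{lem:slow}. Since $\|\Theta(u,h)\|\leq1$ if and only if $h\geq0$, we obtain (i).

\emph{Step 3: divergence.} The function $E(x_0):=\int_0^{+\infty}W(x(t;x_0))\,dt$ is lower semicontinuous by Fatou's lemma. By Baire's theorem, it suffices to show that $\sup_{\Theta(O)}E=+\infty$ for every nonempty open $O\subseteq\mathcal O$.

Every tail of $(u_k)$ is dense, so $O$ contains a point $(u_k,h_0)$ with $k>h_0$. Since $n\geq3$, the union of the circles $\gamma_l$ has empty interior in $\mathbb S^{n-1}$. Choose $v_i\to u_k$ outside this union, with $(v_i,h_0)\in O$. The orbit of $(v_i,h_0)$ misses $Z$, so by \eqref{eq:dichotomy} it reaches height $k$ at some time $s_i$. It is then within $\|v_i-u_k\|$ of $C_k$. Along a subsequence,
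\begin{equation}\label{eq:shadow}
q_i:=\Phi_{s_i}(v_i,h_0)\longrightarrow q\in C_k.
\end{equation}
Let $\widetilde W$ be equal to $W\circ\Theta$ on $\mathcal O$ and to $0$ on $Z$. It is lower semicontinuous on $\mathcal C$. By \eqref{eq:slow} and Fatou's lemma,
\[
\liminf_iE(\Theta(v_i,h_0))\geq\liminf_i\int_0^{+\infty}\widetilde W(\Phi_s(q_i))\,ds\geq\int_0^{+\infty}\widetilde W(\Phi_s(q))\,ds.
\]
The last integrand is periodic and positive almost everywhere, so its integral is infinite. This proves (ii). The final assertion follows because \eqref{eq:pair} gives $E\leq V<+\infty$ on $S$.
\end{proof}

\begin{corollary}\label{cor:threshold}
The following statement holds if and only if $n\leq2$: for every system \eqref{eq:DI} in $\R^n$, an equilibrium to which all solutions converge has a strict Lyapunov pair on $\cl(\dom A)$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:plane} and~\ref{thm:space}. For $n=1$, add the equation $\dot x_2=0$ and take $S=\cl(\dom A)\times\{0\}$.
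\end{proof}

The hypothesis on the components in Theorem~\ref{thm:plane} cannot be omitted.

\begin{example}\label{ex:plane}
There is a compactly supported $C^\infty$ field $f$ on $\R^2$ with the following properties. Every solution converges to an equilibrium, but every lower semicontinuous $W\geq0$ that is positive on $\{f\neq0\}$ has an infinite integral along some solution.

\emph{The block.} Let $Q:=[-10,10]^2$, $P:=(0,3)\times(-2,2)$, and $P':=(-10,0]\times(1,2)$. Call $\gamma:=\{-10\}\times(1,2)$ the gate. Let $B\subseteq(\inte Q)\setminus(P\cup P')$ be a smoothly embedded copy of $[0,1]\times(-2,2)$ that passes below $P$. We choose it so that its arc with parameter $y\in(-2,2)$ runs from $(3,y)$ to $(0,y/2)$ and has direction $(1,0)$ near both ends. On the open set $P\cup P'\cup B$, let $X$ be the smooth unit field equal to $(1,0)$ on $P\cup P'$ and tangent to these arcs on $B$. Each turn halves the height at which a curve crosses $P$.

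Choose disjoint nondegenerate compact intervals $J_j\subseteq(1,2)$, $j\geq1$, and put
\[
Q_j:=[1,2]\times2^{-j}J_j,\qquad G:=\bigcup_{j\geq1}\ \bigcup_{0\leq i<j}2^{-i}\inte J_j,\qquad Z:=\{1\}\times([-2,2]\setminus G).
\]
Thus $Z$ is a wall with windows at the heights in $G$. Let
\[
\Omega_0:=(P\cup P'\cup B)\setminus\Big(Z\cup\cl\bigcup_jQ_j\Big).
\]
The intervals $2^{-i}J_j$ ($i\geq0$, $j\geq1$) are pairwise disjoint. Consequently:
\begin{itemize}
\item[(a)] every forward integral curve of $X$ in $\Omega_0$ ends on $Z$ after finitely many turns;
\item[(b)] the curve leaving $\gamma$ at height $y\in\inte J_j$ crosses the compact set $C:=[\frac14,\frac12]\times[0,1]\subseteq\Omega_0$ exactly $j$ times, and ends at $(1,2^{-j}y)$ on the left side of $Q_j$.
\end{itemize}

\emph{The field.} Let $T_j$ be the affine map with positive diagonal linear part that sends $Q$ onto $Q_j$. Its Lipschitz constant is $1/20$. For a finite, possibly empty, word $\bj=(j_1,\dots,j_m)$, put $T_\bj:=T_{j_1}\circ\dots\circ T_{j_m}$. The copies $T_\bj(\Omega_0)$ are pairwise disjoint. Let $\Omega$ be their union together with the gates $T_\bj(\gamma)$ for nonempty $\bj$. Define $X$ on each copy as the normalized image of the field on $\Omega_0$, and as $(1,0)$ on the gates. Near a point of a gate, both sides belong to $\Omega$ and carry the field $(1,0)$. So $\Omega$ is open and $X$ is smooth. Let $f$ be given by Lemma~\ref{lem:slow}.

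By (a), an integral curve in $\Omega$ either has finite length, or passes through infinitely many gates into nested rectangles that it never leaves and whose diameters tend to $0$. Hence every solution converges, necessarily to a zero of $f$.

\emph{Divergence.} Given $W$, let $w_\bj>0$ be a lower bound for the integral of $W$ over any horizontal segment crossing the compact set $T_\bj(C)$. Starting from the empty word, choose $j_{m+1}\geq1/w_{(j_1,\dots,j_m)}$ recursively. Let $F_m\subseteq(1,2)$ be the set of heights on $\gamma$ from which the curve passes through the gates $T_{(j_1)}(\gamma),\dots,T_{(j_1,\dots,j_m)}(\gamma)$. The transit maps in (b) are affine, and $T_j(\cl\gamma)$ lies in the open left side of $Q_j$. Hence the $F_m$ are nonempty open intervals with $\cl F_{m+1}\subseteq F_m$.

Take $y\in\bigcap_mF_m$. By (b), the curve from $(-9,y)$ collects an integral of at least $1$ in each of infinitely many copies. By \eqref{eq:slow}, the same is true of the solution. Thus $M:=Q\setminus\Omega$ is attractive in $S:=Q$ and has no strict Lyapunov pair.
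\end{example}

\begin{remark}
By Proposition~\ref{prop:basic}(ii), Theorem~\ref{thm:space} and Example~\ref{ex:plane} also exclude strict pairs defined through the subdifferential inequality \eqref{eq:sub}.
\end{remark}

\section{Exact location via invariant sets}\label{sec:inv}

In this section $n$ is arbitrary and $S$ is compact. We put
\[
\Lambda:=\cl\bigcup_{x_0\in S}\omega(x_0),
\]
which is the smallest attractive compact invariant set in $S$. We write $r_i\to\alpha^+$ if $r_i\to\alpha$ and $r_i\geq\alpha$ for all $i$. Then \eqref{eq:K} reads
\begin{equation}\label{eq:Kseq}
z\in K_\alpha\iff\text{there are }y_i\in S\text{ with }y_i\to z\text{ and }V(y_i)\to\alpha^+.
\end{equation}
Taking the $y_i$ on a solution shows that \eqref{eq:direct} holds for every Lyapunov function. Hence $\Lambda\subseteq\cl\bigcup_\alpha\M_\alpha$. Our main theorem turns both inclusions into equalities.

\begin{theorem}\label{thm:exact}
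There is a Lyapunov function $V:S\to[0,1)$ such that:
\begin{enumerate}
\item $\omega(x_0)=\M_{\alpha(x_0)}=K_{\alpha(x_0)}$ for every $x_0\in S$;
\item $\cl\bigcup_{\alpha\in\R}\M_\alpha=\Lambda$;
\item if $x_0\in S\setminus\omega(x_0)$, then $V(x(t;x_0))<V(x_0)$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Assertion (iii) is optimal too. If $x_0\in\omega(x_0)$, lower semicontinuity gives $V(x_0)\leq\alpha(x_0)$, so every Lyapunov function is constant along $x(\cdot;x_0)$. By Proposition~\ref{prop:basic}(i), the function of the theorem satisfies \eqref{eq:sub} with $W=0$ on $S\cap\dom A$.
\end{remark}

The proof uses last exit times. Suppose that $M$ is attractive in $S$. For $k\geq1$ and $y\in S$, put
\[
\tau_k(y):=\min\{s\geq0:\ d(x(t;y),M)\leq1/k\ \text{ for all }t\geq s\}.
\]

\begin{lemma}\label{lem:tau}
The functions $\tau_k$ are finite and lower semicontinuous, and $\tau_k\leq\tau_{k+1}$. They all vanish at $y$ if and only if $y\in M$. Moreover:
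\begin{enumerate}
\item $\tau_k(x(t;y))=\max\{\tau_k(y)-t,0\}$ for all $t\geq0$;
\item if $y_i\to p\in M$ in $S$, then for each $k$ and $T>0$ we have $\tau_k(y_i)\notin(0,T]$ for large $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{\tau_k\leq s\}=\bigcap_{t\geq s}\{y\in S:\ d(x(t;y),M)\leq1/k\}$ is closed by \eqref{eq:flow}. For (ii), the invariance of $M$ gives $d(x(t;y_i),M)\leq e^{\kappa T}\|y_i-p\|\leq1/k$ on $[0,T]$ for large $i$. So $\tau_k(y_i)\leq T$ forces $\tau_k(y_i)=0$. The other assertions follow from the definitions.
\end{proof}

Combining countably many monotone quantities into one is a device of Conley \cite{Conley}. We combine them lexicographically, as is done with ranking functions in termination proofs. Half of our quantities describe the closure of the forward orbit, which is used as a set-valued Lyapunov function in \cite{Goebel}. The other half are the rounded exit times.

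\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Step 1: coding.} For a sequence $a=(a_j)_{j\geq1}$ in $\N$, let $\Psi(a)$ be the number with binary expansion
\[
\Psi(a):=0.\underbrace{1\cdots1}_{a_1}0\underbrace{1\cdots1}_{a_2}0\cdots.
\]
Each number in $[0,1)$ has exactly one binary expansion with infinitely many zeros. So this classical map is a bijection onto $[0,1)$, and it is strictly increasing for the lexicographic order. In particular, $\Psi(a)<\Psi(b)$ if $a\leq b$ coordinatewise and $a\neq b$.

The sequences with prescribed first $m$ terms are mapped onto an interval of the form $[\sigma,\sigma+\ell)$ with $0<\ell\leq2^{-m}$. This has two consequences:
\begin{gather}
b_j\geq a_j\ \text{ for }j\leq m\quad\Longrightarrow\quad\Psi(b)>\Psi(a)-2^{-m},\label{eq:lsc}\\
\Psi(b^i)\to\Psi(a)^+\quad\Longrightarrow\quad\text{for each $j$, }\ b^i_j=a_j\ \text{ for large }i.\label{eq:decode}
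\end{gather}

\emph{Step 2: the function.} Let $(B_k)_{k\geq1}$ be a countable base of open balls of $\R^n$, and let $\tau_k$ be the exit times for $M=\Lambda$. For $y\in S$, put
\[
\nu_{2k-1}(y):=\begin{cases}1&\text{if }x(t;y)\in B_k\text{ for some }t\geq0,\\0&\text{otherwise,}\end{cases}
\qquad\nu_{2k}(y):=\lceil\tau_k(y)\rceil,
\]
and define $V(y):=\Psi(\nu_1(y),\nu_2(y),\dots)$. Each $\nu_j$ is nonincreasing along solutions, and hence so is $V$. Each $\nu_j$ is also integer-valued and lower semicontinuous. Given $y$ and $m$, we therefore have $\nu_j\geq\nu_j(y)$ near $y$ for all $j\leq m$. By \eqref{eq:lsc}, $V$ is lower semicontinuous.

If $K_\alpha\neq\varnothing$, then $\alpha\in[0,1)$, and we write $\alpha=\Psi(a)$. By \eqref{eq:decode},
\begin{equation}\label{eq:digits}
V(y_i)\to\alpha^+\quad\Longrightarrow\quad\text{for each $j$, }\ \nu_j(y_i)=a_j\ \text{ for large }i.
\end{equation}

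\emph{Step 3: proof of (i).} Let $\alpha=\alpha(x_0)$. By \eqref{eq:direct}, it suffices to show that $K_\alpha\subseteq\omega(x_0)$. Take $z\in K_\alpha$, a sequence $y_i$ as in \eqref{eq:Kseq}, and any $B_k\ni z$. Then $\nu_{2k-1}(y_i)=1$ for large $i$, so $a_{2k-1}=1$. Now apply \eqref{eq:digits} to the sequence $x(i;x_0)$. It shows that $x(\cdot;x_0)$ visits $B_k$ at arbitrarily large times. Hence $z\in\omega(x_0)$.

\emph{Step 4: proof of (ii).} Suppose that $\M_\alpha\neq\varnothing$. The closed set $K_\alpha$ then contains a forward orbit, and therefore a point $p\in\Lambda$. Choose $y_i\to p$ with $V(y_i)\to\alpha^+$. For each $k$, \eqref{eq:digits} gives $\lceil\tau_k(y_i)\rceil=a_{2k}$ for large $i$. By Lemma~\ref{lem:tau}(ii), $a_{2k}=0$.

By \eqref{eq:Kseq} and \eqref{eq:digits}, every $z\in K_\alpha$ is now, for each $k$, a limit of points at which $\tau_k=0$. Thus $\tau_k(z)=0$ for all $k$, that is, $z\in\Lambda$. So $\M_\alpha\subseteq\Lambda$ for every $\alpha$, which gives (ii).

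\emph{Step 5: proof of (iii).} If $x_0\notin\omega(x_0)$, then $x_0$ is not periodic. For $t>0$, it therefore lies outside the closed set $x([t,+\infty);x_0)\cup\omega(x_0)$. Choose $B_k\ni x_0$ disjoint from this set. Then $\nu_{2k-1}$ drops from $1$ to $0$ between the times $0$ and $t$, and no $\nu_j$ increases. So $V$ decreases strictly.
\end{proof}

This function jumps along solutions. If one only wants to certify that a given set is attractive, the jumps can be avoided.

\begin{theorem}\label{thm:smooth}
The following are equivalent:
\begin{enumerate}
\item $M$ is attractive in $S$;
\item there is a Lyapunov function on $S$ with $\bigcup_\alpha\M_\alpha\subseteq M$;
\item there is a Lyapunov function $V:S\to[0,1)$, vanishing exactly on $M$, such that $\M_0=M$ and $\M_\alpha=\varnothing$ for $\alpha\neq0$, and such that each function $t\mapsto V(x(t;x_0))$ is $C^\infty$, with negative derivative whenever $x(t;x_0)\notin M$.
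\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by \eqref{eq:direct}. Assume (i). Let $\phi(s):=e^{-1/s}$ for $s>0$ and $\phi(s):=0$ for $s\leq0$, and put
\[
V(y):=\sum_{k\geq1}2^{-k}\phi(\tau_k(y)).
\]
By Lemma~\ref{lem:tau}, $V$ is lower semicontinuous and vanishes exactly on $M$, and
\[
V(x(t;y))=\sum_{k\geq1}2^{-k}\phi(\tau_k(y)-t).
\]
Every derivative of $\phi$ is bounded, and $\phi'>0$ on $(0,+\infty)$. This gives the stated behavior along solutions. Lower semicontinuity gives $K_0=M$, and $K_\alpha=\varnothing$ for $\alpha<0$.

Suppose that $\M_\alpha\neq\varnothing$ for some $\alpha>0$. As in Step~4 above, there are $p\in M$ and $y_i\to p$ with $V(y_i)\to\alpha^+$. After a diagonal extraction, $\tau_k(y_i)$ converges in $[0,+\infty]$ for each $k$. By Lemma~\ref{lem:tau}(ii), either $\tau_k(y_i)=0$ for large $i$, or $\tau_k(y_i)\to+\infty$.

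Since $\alpha>0$, the second case occurs for a first index $j$. It then occurs for all $k\geq j$, because $\tau_k\leq\tau_{k+1}$. Hence $\alpha=\sum_{k\geq j}2^{-k}$. But $\phi<1$, so for large $i$,
\[
V(y_i)=\sum_{k\geq j}2^{-k}\phi(\tau_k(y_i))<\alpha.
\]
This contradicts $V(y_i)\geq\alpha$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:smooth} applies to the systems of Theorem~\ref{thm:space} and Example~\ref{ex:plane}. For them, the rate of decrease of $V$ is positive off $M$, but it has no nonnegative lower semicontinuous minorant with that property. Together with Proposition~\ref{prop:basic}(iii), this shows that the invariance principle certifies strictly more attractive sets than strict Lyapunov pairs do.
\end{remark}

The next result shows that the one-sided form of \eqref{eq:K} is necessary, and that discontinuities away from $M$ cannot be avoided in general.

\begin{proposition}\label{prop:twosided}
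Let $f$ be the field constructed for Theorem~\ref{thm:space}, and let $S$ be the closed unit ball, so that $\Lambda=\{0\}$. For every Lyapunov function $V$ on $S$, there is $\alpha$ such that
\[
\bigcap_{\varepsilon>0}\cl\{x\in S:\ |V(x)-\alpha|\leq\varepsilon\}
\]
contains a nonempty invariant subset of $S\setminus\{0\}$. If $V$ is continuous on $S\setminus\{0\}$, then $\M_\alpha\not\subseteq\{0\}$.
\end{proposition}

\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:space}. The sublevel sets of $V$ are closed. By Baire's theorem, $V$ is bounded on a nonempty open set $\Theta(O)\subseteq S$. Take $q_i\to q\in C_k$ as in \eqref{eq:shadow}. The functions $s\mapsto V(\Theta(\Phi_s(q_i)))$ are nonincreasing and uniformly bounded on $[0,+\infty)$. By Helly's selection theorem, a subsequence converges pointwise to a bounded nonincreasing function. Let $\alpha$ be its limit at $+\infty$.

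Every $c\in C_k\setminus Z$ equals $\Phi_s(q)$ for arbitrarily large $s$, and $\Theta(\Phi_s(q_i))\to\Theta(c)$ for each such $s$. So the invariant set $\Theta(C_k\setminus Z)$ lies in the stated intersection. If $V$ is continuous off the origin, it equals $\alpha$ on this set, which is then contained in $\M_\alpha$.
\end{proof}

The proofs of Theorems~\ref{thm:exact} and~\ref{thm:smooth} use monotonicity only through uniqueness and \eqref{eq:flow}. Our last example shows that they do not extend to the multivalued perturbations discussed in \cite[Remark~3.6]{DST}. In that setting $\omega$-limit sets are only \emph{weakly invariant}, meaning that some solution from each of their points stays in them. Accordingly, $\M_\alpha$ must be the largest weakly invariant subset of $K_\alpha$.

\begin{example}
On the annulus $S=\{x\in\R^2:\ 1\leq\|x\|\leq2\}$, with polar angle $\theta$ and $r:=\|x\|-1$, consider
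\[
\dot\theta=r+1-\cos\theta,\qquad\dot r\in(1-r)\,[r^3,1].
\]
The right-hand side is Lipschitz with compact convex values. Every solution either satisfies $r\to1$, or stays on the inner circle $C$ and converges to $(1,0)$. So $(1,0)$ is the only $\omega$-limit point off the outer circle.

From any $a\in C$, a solution can reach $r=\varepsilon<\frac12$ and then follow $\dot r=(1-r)r^3$. It stays in $\{\varepsilon\leq r\leq2\varepsilon\}$ for a time at least $1/(8\varepsilon^2)$, during which $\theta$ grows by at least $1/(8\varepsilon)$. Hence every $b\in C$ is a limit of points reachable from $a$. If $V:S\to\R$ is lower semicontinuous and nonincreasing along all solutions, it follows that $V(b)\leq V(a)$. Thus $V$ has a constant value $\alpha$ on the weakly invariant set $C$, and $C\subseteq\M_\alpha$.
\end{example}

\section{Conclusion}

The lower semicontinuous invariance principle for \eqref{eq:DI} has an exact converse: on any compact invariant set, one Lyapunov function recovers every $\omega$-limit set. Strict Lyapunov pairs exist for all globally attractive equilibria precisely in dimensions one and two. As in other converse theorems, our functions are built from the solutions, so the results describe what each method can prove and do not give a procedure for computing a certificate. Our counterexamples use cutoff functions, and we leave open whether Theorem~\ref{thm:space} holds with a real-analytic field.

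\end{document}
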